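\documentclass[rmp,nofootinbib,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\bibpunct{[}{]}{,}{n}{,}{,}
\newtheorem{theorem}{Theorem}
\newcommand{\FV}{F_{\rm V}}
\newcommand{\FA}{F_{\rm A}}
\newcommand{\SV}{S_{\rm V}}
\newcommand{\SA}{S_{\rm A}}
\newcommand{\re}{\mathop{\rm Re}}

\begin{document}
\title{Prism--Induced Vortices in Optimal Audio--Visual Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Young barn owls reared with prisms shift their auditory map of space to match the displaced visual one. In the model of Kardar and Zee, where linear filters maximize information less a wiring cost, the visual filter is unaffected to leading order. We ask whether a prism can make the optimal map blind to a pattern that it could see before, and prove that it can. We keep the full nonlinear information, assume smooth, isotropic, decreasing spectra with vision stronger and sharper than hearing, and take the affordable wiring length $L$ to be large. The prism then acts as a magnetic field in the plane of spatial frequencies, and creates vortices at which the visual transfer function vanishes. Away from the edge of the pass band, such zeros are asymptotically present for shifts between two thresholds, $c_-\propto\ln L$ and $c_+\propto(L^4/\ln L)^{1/3}$, and absent outside. Both prefactors are determined exactly. Well inside this window we obtain the net density of vortices; for shifts of order $L$, their number (with multiplicity) is at least of order $L$.
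\end{abstract}
\maketitle

\section{Introduction}

An animal that locates objects with two senses has to keep two maps of space in agreement. In the optic tectum of the barn owl this agreement is learned: if a young owl wears prisms, its auditory receptive fields move to meet the displaced visual ones~\cite{BK}. An ideal prism only translates the image, and removes nothing from it. One would therefore expect the adapted map to respond to every visual pattern to which the normal map responds.

Kardar and Zee~\cite{KZ}, building on Ref.~\cite{BRZ}, described this adaptation by a pair of linear filters that maximize information, less a cost that grows with the length of the connections. At low signal to noise, and to leading order in the correlation between the senses, they found that the aural filter is displaced and distorted while the visual filter is unchanged. Atwal~\cite{Atwal} added a learning dynamics, and studied how the aural filter follows sudden and gradual shifts. Here we ask a question about the exact optimum that does not seem to have been raised: {\em can a prism make the map blind to a visual grating inside its pass band?}

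We find that it can, in the limit of cheap wiring where adaptation should be easiest. The reason is a form of frustration. At each spatial frequency $\vec k$, wire is saved by letting the visual filter take a fraction $p$ of the shift $\vec c$, equal to the aural share of the filter's weight. If hearing is coarser than sight, $p$ decreases with $k=|\vec k|$. Now a displacement is the gradient of a Fourier phase, and in two dimensions $p(k)\vec c$ is not a gradient. When its curl is large enough, the optimal phase develops vortices, and at their centers the filter vanishes. For very large shifts hearing is almost abandoned, and the vortices disappear again.

The mechanism has a counterpart in cold atoms, where Raman coupling with a position dependent detuning produces a synthetic magnetic field. The resulting vortices have been observed~\cite{Lin} and computed numerically~\cite{Radic}, and a very large momentum transfer is known to switch off the coupling~\cite{BC}. For a single complex field in a prescribed magnetic field or rotation, the logarithmic threshold for vortices is rigorously established~\cite{SS,IM}, and we borrow from that theory the stream function, the comparison arguments, and the vortex balls of Refs.~\cite{Sandier,Jerrard}. Those theorems do not cover the present problem, which has two components and no prescribed field. The additional step is an exact rearrangement of the functional, Eq.~(\ref{exact}), which extracts the field and controls the second component uniformly over all shifts. The link between the spread of a function and a gauge field in $\vec k$ is also familiar from Wannier functions~\cite{MV}.

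The model is recalled in Sec.~\ref{formalism}, and our assumptions on the signals are given in Sec.~\ref{signals}. The magnetic field is identified in Sec.~\ref{field}, and filters without vortices are constructed in Sec.~\ref{smooth}. The two theorems are stated in Sec.~\ref{results}, and proved in Secs.~\ref{density} and~\ref{onset}. Their interpretation and limitations are taken up in Sec.~\ref{discussions}.

\section{Analysis of the Coupled Filters}

\subsection{General Formalism}\label{formalism}

Let $F=(\FV,\FA)$ be the Fourier transforms of the two receptive fields. As these fields are real, $F(-\vec k)=F(\vec k)^*$. The cost of a connection of length $x$ is $\lambda+\mu x^2$ times its squared strength, which defines the wiring length $L=\sqrt{\lambda/\mu}$. After absorbing $\lambda$ in the filters and the spectra, the information less the cost in Ref.~\cite{KZ} is proportional to
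\begin{equation}\label{W}
{\cal W}[F]=\int d^2k\left[\ln(1+q)-|F|^2-L^{-2}|\nabla F|^2\right],\qquad
q=\SV|\FV|^2+\SA|\FA|^2+2R\re\big(\FV^*\FA e^{i\vec k\cdot\vec c}\big).
\end{equation}
Here $\vec c=(c,0)$ with $c\ge0$ is the prism shift, and all derivatives are with respect to $\vec k$. We do not expand the logarithm. An {\em optimal filter} is any global maximizer of ${\cal W}$ among filters with the above symmetry and with $F$ and $\nabla F$ square integrable.

If $\FV(\vec k)=0$, a visual grating of wave-vector $\vec k$ evokes no response anywhere in the map. We say that $\FV$ has a {\em vortex} in a region if the region contains a closed disc on whose boundary $\FV$ is nonzero and has a nonzero winding number. The disc then contains a zero, which no small perturbation can remove.

\subsection{Signal Correlations}\label{signals}

Set $\alpha=\SA/\SV$ and $r=R/\SV$. We assume throughout that $\SV$, $\alpha$ and $r$ are positive, isotropic, smooth functions on the plane with bounded derivatives, and that
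\begin{equation}\label{assume}
r^2\le\alpha<1,\qquad \SV(0)>1,\qquad \SV(\infty)=0,\qquad
\SV'<0,\quad r'<0,\quad\alpha'\le0\quad\text{for }k>0 .
\end{equation}
The inequality $r^2\le\alpha$ holds for any covariance. The others say that vision is the stronger sense, that it is worth its cost at low frequencies, and that hearing fades faster with frequency. The ordering $\SA\ll R\ll\SV$ of Ref.~\cite{KZ} is allowed but not required.

The spectra are held fixed while $L$ is taken large, and we abbreviate
\begin{equation}
\ell=\ln L,\qquad\gamma=c/L,\qquad\omega=\frac1{1+\gamma^2},\qquad H=c\,\omega^2\le L .
\end{equation}
The letters $C$ and $\kappa$ denote large and small positive constants, and $X\asymp Y$ means $\kappa Y\le X\le CY$. {\em All constants are independent of $c$, of $L$, and of the choice of optimal filter.}

Consider a wave packet with amplitudes $\cos\vartheta$ and $\sin\vartheta$ in the visual and aural channels. The two parts add coherently if they are separated by $\vec c$, and are then cheapest when placed at $-\vec c\sin^2\vartheta$ and $\vec c\cos^2\vartheta$. This suggests defining the best ratio of signal to cost,
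\begin{equation}\label{sigma}
\sigma(k)=\max_{\vartheta}\frac{\SV\cos^2\vartheta+2R\sin\vartheta\cos\vartheta+\SA\sin^2\vartheta}{1+\gamma^2\sin^2\vartheta\cos^2\vartheta}.
\end{equation}
We call the maximizing angle $\theta(k)$, and write $p=\sin^2\theta$ and $\chi=\sin\theta\cos\theta$.

We claim that $\theta$ is the solution of
\begin{equation}\label{theta}
r=\frac{(1-\alpha)\chi}{\cos2\theta}+\frac{\gamma^2\chi}{z},\qquad
z\equiv\frac{1-\gamma^2\chi^2}{1+(1-\alpha)p/\cos2\theta},
\end{equation}
on the interval where $0\le\theta<\pi/4$ and $\gamma\chi<1$, and that $\sigma=\SV/z$. On this interval the right hand side rises from $0$ to $\infty$ with positive slope, so there is exactly one solution. Take it for now as the definition of $\theta$ and $\sigma$, and put $g=z(1-\alpha)/\cos2\theta>0$. Equation~(\ref{theta}) gives
\begin{equation}\label{entries}
\SV/\sigma=1-\gamma^2\chi^2-gp,\qquad \SA/\sigma=1-\gamma^2\chi^2-g(1-p),\qquad R/\sigma=(\gamma^2+g)\chi .
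\end{equation}
The numerator in Eq.~(\ref{sigma}), divided by this $\sigma$, is therefore the denominator plus
$(\sin^2\vartheta-p)^2\gamma^2-(\gamma^2+g)\sin^2(\vartheta-\theta)$.
Since $|\sin^2\vartheta-p|\le|\sin(\vartheta-\theta)|$, the claim follows.

To obtain bounds uniform in $\gamma$, substitute $\theta=\omega t$ and $\gamma^2=(1-\omega)/\omega$. Equation~(\ref{theta}) is then smooth up to $\omega=0$, where it reads $r=t$. By the implicit function theorem, $t$, $z$ and $g$ are smooth functions of $(\alpha,r,\omega)$ on the compact set $[0,\alpha(0)]\times[0,1]^2$, with $\partial t/\partial r>0$ and $\partial t/\partial\alpha\ge0$. Hence $g\asymp1$ and $\SV\le\sigma\le C\SV$, while $\theta$ and its derivatives are $O(\omega)$. Also $\theta\ge\kappa\omega$ on bounded sets, and $-\theta'\ge\kappa\omega$ on compact intervals of $k>0$. Differentiating Eq.~(\ref{sigma}) at its maximum gives $\sigma'\le\SV'/4$.

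The {\em pass band} $\Omega=\{\sigma>1\}$ is thus a disc $k<K$, with $K\asymp1$. We define
\begin{equation}
\rho=\frac{(1-1/\sigma)_+}{1+\gamma^2\chi^2},\qquad \Omega_\delta=\{\rho\ge\delta\},
\end{equation}
where $x_+=\max(x,0)$. This is the usual water-filling weight for the ratio $\sigma$. In the pass band $\rho\asymp K-k$, so $\Omega_\delta$ omits only a rim of width of order $\delta$.

\subsection{The Prism as a Magnetic Field}\label{field}

We resolve the filter into the preferred mixture $a$ and its complement $b$,
\begin{equation}\label{ab}
\FV=a\cos\theta-b\sin\theta,\qquad e^{i\vec k\cdot\vec c}\FA=a\sin\theta+b\cos\theta .
\end{equation}
Both $a$ and $b$ have the same symmetry under $\vec k\to-\vec k$ as $F$. Introduce a vector potential and its field,
\begin{equation}\label{AB}
\vec A=p(k)\,\vec c,\qquad B=\nabla\times\vec A=-c\,\partial p/\partial k_y ,
\end{equation}
which are $O(H)$ together with their derivatives. Let $D=\nabla-i\vec A$, $D'=\nabla-i(\vec c-\vec A)$, and $\vec T=\nabla\theta-i\chi\vec c$. Equations~(\ref{entries}) and~(\ref{ab}) yield
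\begin{align}
|\nabla F|^2&=|Da-\vec T^*b|^2+|D'b+\vec Ta|^2,\label{kin}\\
q/\sigma&=(1+\gamma^2\chi^2)|a|^2+2\gamma^2\chi\cos2\theta\,\re(a^*b)+(1-g-3\gamma^2\chi^2)|b|^2.\label{q}
\end{align}

Let $W_0=\ln\sigma-1+1/\sigma$ in $\Omega$ and $W_0=0$ outside, and set $U=q/\sigma-\ln(1+q)+W_0$. Maximizing ${\cal W}$ is the same as minimizing
\[
E\equiv L^2\Big(\int W_0-{\cal W}\Big)=\int\left[|\nabla F|^2+L^2\left(|F|^2-q/\sigma\right)+L^2U\right].
\]
We insert Eqs.~(\ref{kin}) and~(\ref{q}), and integrate the cross term $2\re(\vec T^*\cdot a^*D'b)$ by parts, using
\[
a^*D'b=\nabla(a^*b)-(Da)^*b-i\vec c\cos2\theta\,a^*b .
\]
The terms in $c^2\chi^2|a|^2$ cancel, as do those in $c^2\chi\re(a^*b)$. What is left is the exact identity $E=\int e$, with
\begin{equation}\label{exact}
e=|Da-2\vec T^*b|^2+|D'b|^2+L^2\left(g|b|^2+U\right)+|\nabla\theta|^2\left(|a|^2-3|b|^2\right)-2\re(Ya^*b),
\end{equation}
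where $Y=\nabla^2\theta+2i\cos2\theta\,\vec c\cdot\nabla\theta$. Since $g\asymp1$, the component $b$ is expensive at every shift.

To make this quantitative, suppose that $|F|\le C$, and write $y=q/\sigma$. In $\Omega$, the function $U$ is uniformly convex in $y$, with minimum $0$ at $y=1-1/\sigma$. Outside, $U=(1-\sigma)y+[q-\ln(1+q)]$. In both cases $U\asymp[y-(1-1/\sigma)_+]^2+(1-\sigma)_+y$. The coefficients in Eq.~(\ref{q}) are bounded, and so
\[
g|b|^2+U\asymp|b|^2+P,\qquad P\equiv(|a|^2-\rho)^2+(1-\sigma)_+|a|^2 .
\]
Moreover $|\vec T|+|Y|\le C\nu L$, where $\nu=\omega(1+c)/L\le2$. With
\begin{equation}
G\equiv|Da|^2+|D'b|^2+L^2(|b|^2+P),
\end{equation}
the Cauchy--Schwarz inequality gives, for large $L$,
\begin{align}
\frac{|Da|^2}{1+C\nu^2}+|D'b|^2+\kappa L^2(|b|^2+P)-C|a|^2\le e&\le CG+C|a|^2,\label{bounds}\\
e&\le|Da|^2+CL^2P+C|a|^2\quad\text{if }b\equiv0.\label{bzero}
\end{align}
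Since $\int|a|^2\le C+C\int P$, the terms $C|a|^2$ can be replaced by an additive constant after integration.

Optimal filters exist, and satisfy $|F|\le C$. Indeed $\ln(1+q)\le|F|^2/2$ outside a fixed disc, and $\ln(1+q)\le|F|^2/2+C$ inside it. A maximizing sequence is thus bounded in the Sobolev norm, and a subsequential limit is optimal by local compactness and Fatou's lemma. The gradient of ${\cal W}$ respects the symmetry of $F$, so the limit solves $(1-L^{-2}\nabla^2)F={\cal S}F/(1+q)$, where ${\cal S}$ is the nonnegative matrix with $q=F^\dagger{\cal S}F$. The right hand side is bounded, because $|{\cal S}F|\le C\sqrt q$. The Green function of $1-L^{-2}\nabla^2$ has $L^1$ norm one, and its gradient has $L^1$ norm $CL$. Hence $F$ is continuously differentiable, with $|F|\le C$ and $|\nabla F|\le CL$. As $c\sin\theta\le CL$, it follows that
\begin{equation}\label{lip}
w\equiv\left[(|a|^2-\rho)^2+|b|^2\right]^{1/2}\quad\text{obeys}\quad|\nabla w|\le CL,\qquad L^2w^2\le G .
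\end{equation}

\subsection{Filters without Vortices}\label{smooth}

A filter with $b=0$ and $a=\sqrt\rho\,e^{i\phi}$ pays $\int\rho|\nabla\phi-\vec A|^2$ for its phase. In polar coordinates $(k,\beta)$ we take $\phi=cf(k)\cos\beta$, where $f$ is the unique minimizer of the quadratic functional
\begin{equation}\label{f}
\int_0^K\rho\left[(f'-p)^2+(f/k-p)^2\right]k\,dk .
\end{equation}
The frustration that remains is measured by
\begin{equation}\label{Lambda}
\Lambda(\gamma)=\sup_{0<k<K}k\,|f'(k)-p(k)| .
\end{equation}

We need a few properties of $f$. Comparison with $f=0$ shows that the minimum in Eq.~(\ref{f}) is $O(\omega^4)$. The variational equation, with its free boundary condition at $K$, is
\begin{equation}\label{EL}
k\rho\,(f'-p)=-\int_k^K\rho(s)\left[f(s)/s-p(s)\right]ds .
\end{equation}
For $k\ge K/2$, Cauchy--Schwarz bounds the right hand side by $C\omega^2(K-k)$. Thus $f'$ and $f$ are $O(\omega^2)$ there, and inserting this again gives $|f'-p|\le C\omega^2\rho$. By Eq.~(\ref{EL}), the current $\vec J=\rho(\nabla\phi-\vec A)$ has a stream function,
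\[
\vec J=(\partial_yh,-\partial_xh),\qquad h=c\,k\rho\,(f'-p)\sin\beta .
\]
In particular $\nabla\cdot\vec J=0$. This also holds across the origin, since $\nabla\phi$ is square integrable there, and interior elliptic regularity gives $|\nabla\phi|\le CH$ for $k\le K/2$. Altogether,
\begin{equation}\label{h}
|\vec J|\le CH\rho,\qquad|h|\le CHk\rho^2,\qquad\nabla\cdot(\nabla h/\rho)=B,\qquad\max_\Omega|h|/\rho=c\Lambda .
\end{equation}

The ratio $\Lambda/\omega^2$ extends to a continuous positive function of $\omega\in[0,1]$. To see this, rescale $k$ by $K$. The positive function $\rho/(K-k)$ and the function $p/\omega^2$ vary uniformly continuously with $\omega$, so $f/\omega^2$ varies continuously in the norm associated with Eq.~(\ref{f}). Equation~(\ref{EL}) turns this into locally uniform continuity of $(f'-p)/\omega^2$, and the bound $k|f'-p|\le C\omega^2k\rho$ controls the two ends. If $(f'-p)/\omega^2$ vanished identically, Eq.~(\ref{EL}) would force $p/\omega^2$ to be constant, which it is not. Consequently $c\Lambda\asymp H$, and $\Lambda_\infty=\lim_{\gamma\to\infty}\gamma^4\Lambda(\gamma)$ is positive. It is obtained from Eqs.~(\ref{f}) and~(\ref{Lambda}) on replacing $p$ by $r^2$ and $\rho$ by $(1-1/\SV)_+$.

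Finally, we round off the edge of the pass band by using the amplitude $m=\min(\sqrt\rho,L^{1/3}\rho)$. It satisfies $L^2\int(m^2-\rho)^2\le C$ and $\int|\nabla m|^2\le E_{\rm edge}+C$, with $E_{\rm edge}$ defined below. Inserting $a=me^{i\phi}$ in Eq.~(\ref{bzero}), we find that an optimal filter has
\begin{equation}\label{free}
E\le E_{\rm edge}+E_{\rm flow}+C,\qquad
E_{\rm edge}=\int_{\rho>L^{-2/3}}|\nabla\sqrt\rho\,|^2\le C\ell,\qquad
E_{\rm flow}=\int_\Omega\frac{|\vec J|^2}\rho\le CH^2 .
\end{equation}

\subsection{Results}\label{results}

A single comparison, of $2c\Lambda$ with $\ln L$, decides whether the visual filter has zeros.

\begin{theorem}\label{T1}
Under the assumptions of Sec.~\ref{signals}, there is a $\delta_0>0$ with the following property. For each $0<\delta\le1/2$, all $L\ge L_0(\delta)$, all $c\ge0$, and every optimal filter:

(i) If $2c\Lambda(c/L)\le(1-\delta)\ln L$, then $\FV$ has no zero in $\Omega_\delta$.

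(ii) If $2c\Lambda(c/L)\ge(1+\delta)\ln L$, then $\FV$ has a vortex in $\Omega_{\delta_0}$.
\end{theorem}

Since $c\Lambda\asymp L\gamma/(1+\gamma^2)^2$, the two sides can be comparable only if $\gamma\to0$ or $\gamma\to\infty$. Up to factors $1+o(1)$ at its ends, the window of shifts that produce zeros is therefore $c_-<c<c_+$, with
\begin{equation}\label{window}
c_-=\frac{\ln L}{2\Lambda(0)},\qquad c_+=\left(\frac{2\Lambda_\infty L^4}{\ln L}\right)^{1/3}.
\end{equation}
Well inside the window, there is one net vortex for each $2\pi$ of flux.

\begin{theorem}\label{T2}
Under the same assumptions, let $L\to\infty$, with $c$ varying so that $H/\ell\to\infty$. Choose radii $s$ with $\sqrt{\ell/H}\ll s\ll\min\{1,L/(H\ell)\}$. For every optimal filter, and all $\vec k\in\Omega$ outside a set of area $o(1)$, the winding number of $\FV$ around the circle of radius $s$ centered at $\vec k$ is defined, and equals
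\begin{equation}\label{winding}
n(\vec k)=\pi s^2\left[\frac{B(\vec k)}{2\pi}+o(H)\right].
\end{equation}
The number $N$ of zeros of $\FV$ in $\Omega$, each counted with the absolute value of its winding number (and $N=\infty$ if there are infinitely many), satisfies
\begin{equation}\label{N}
N\ge(1-o(1))\,\frac{2c}\pi\int_0^K\left[p(k)-p(K)\right]dk\asymp\frac{c}{(1+c^2/L^2)^2}.
\end{equation}
\end{theorem}

Such radii exist because $H\le L$. We prove the second theorem first.

\subsection{Density of Vortices}\label{density}

The main step is to show that, for every $c$, an optimal filter obeys
\begin{equation}\label{apriori}
\int G\le C(1+H)\,\ell .
\end{equation}
Cover the plane with a square grid of spacing $d=(1+H)^{-1/2}$, with a vertex at the origin. On its edges we define a function $\zeta$ of modulus one. It equals $1$ at the vertices. Along an edge its phase is $\int\vec A\cdot d\vec l$, corrected by a linear term of total size at most $\pi$ so that $\zeta$ returns to $1$. The tangential part of $D\zeta$ is then at most $\pi/d$. As $\vec A$ is even, we can arrange that $\zeta(-\vec k)=\zeta(\vec k)^*$.

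In the square with center $\vec k_j$, write $\zeta=\exp[i\vec A(\vec k_j)\cdot\vec k]\,\zeta_j$. There $|\vec A-\vec A(\vec k_j)|\le CHd\le C/d$, so $\zeta_j$ has tangential derivative $O(1/d)$ on the boundary. Extend $\zeta_j$ inwards as a constant along rays from $\vec k_j$, and multiply it by $\min(1,L|\vec k-\vec k_j|)$. This preserves the symmetry, and gives $|D\zeta|\le C\min(L,|\vec k-\vec k_j|^{-1})$. Now use $a=m\zeta$ in Eq.~(\ref{bzero}). The amplitude $m$ contributes $O(\ell)$, and so does each of the $O(1+H)$ squares that meet $\Omega$. Hence $E\le C(1+H)\ell$ at the optimum, and Eq.~(\ref{bounds}) gives Eq.~(\ref{apriori}).

To prove Theorem~\ref{T2}, fix a small $\delta$ and a large $M$. The integral of $\oint G$ over the centers of all circles of radius $s$ is $2\pi s\int G$. Thus $\oint G\le MsH\ell$, except for a set of centers of area at most $C/M$. Take one of the remaining centers in $\Omega_\delta$. If $w$ has maximum $w_0$ on its circle, Eq.~(\ref{lip}) and $s\gg1/L$ imply $\oint G\ge\kappa Lw_0^3$. Since $sH\ell\ll L$, we have $w_0=o(1)$. On this circle $|a|$ is therefore bounded below, $b=o(1)$, and $\FV$ has the same winding number as $a$. By Stokes' theorem and Cauchy--Schwarz,
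\[
\left|2\pi n-\int_{\rm disc}B\right|=\left|\oint\frac{{\rm Im}(a^*Da)}{|a|^2}\cdot d\vec l\,\right|\le C_\delta\,s\sqrt{MH\ell}=o(Hs^2).
\]
As $|\nabla B|\le CH$, Eq.~(\ref{winding}) follows on letting $\delta\to0$ and $M\to\infty$ slowly enough.

If the zeros are finite in number, $n(\vec k)$ is the sum of the winding numbers of those within distance $s$ of $\vec k$. Integrating over the good centers gives $\int|n|\le\pi s^2N$. Since $\int_\Omega|B|=4c\int_0^K[p(k)-p(K)]dk\asymp H$, we obtain Eq.~(\ref{N}). This proves Theorem~\ref{T2}.

\subsection{Onset of Vortices}\label{onset}

On a fixed closed disc inside $\{\SV>1,\ k_y>0\}$ we have $B\ge\kappa H$ and $\rho\ge\kappa$. By Theorem~\ref{T2}, there is then a constant $M$ such that this disc contains a vortex whenever $H\ge M\ell$ and $L$ is large. We enlarge $M$ so that the hypothesis of part (i) implies $H\le M\ell$. It remains to prove Theorem~\ref{T1} for $H\le M\ell$.

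In this range $\int G\le C\ell^2$. Also, either $c\le4M\ell$ or $\gamma^3\ge L/(4M\ell)$, and in both cases $\nu\le L^{-1/4}$. Equation~(\ref{bounds}) thus sharpens to
\begin{equation}\label{sharp}
E\ge\int\left[\big|\nabla|a|\big|^2+\Theta+|D'b|^2+\kappa L^2(|b|^2+P)\right]-C .
\end{equation}
Here $\Theta=|Da|^2-|\nabla|a||^2\ge0$, which equals $|a|^2|\nabla\arg a-\vec A|^2$ where $a\ne0$. We bound the first two terms in turn.

{\em The edge.} Let $\rho_1=\ell L^{-2/3}$. Choose a cutoff $0\le\xi\le1$ which vanishes unless $\rho_1<\rho<1/\ell$, equals one for $2\rho_1\le\rho\le1/(2\ell)$, and has $|\nabla\xi|\le C/\rho$. With $\vec X=\xi\nabla\sqrt\rho$, the inequality $|\nabla|a||^2\ge2\vec X\cdot\nabla|a|-|\vec X|^2$ gives
\begin{equation}\label{edge}
\int_{0<\rho<1/\ell}\big|\nabla|a|\big|^2\ge\int(2\xi-\xi^2)|\nabla\sqrt\rho\,|^2-2\int(|a|-\sqrt\rho)\,\nabla\cdot\vec X\ge E_{\rm edge}-C\ln\ell .
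\end{equation}
For the last step, $||a|-\sqrt\rho|\le w/\sqrt\rho$ and $|\nabla\cdot\vec X|\le C\rho^{-3/2}$ bound the term with $\nabla\cdot\vec X$ by $C(\int w^2)^{1/2}\rho_1^{-3/2}=o(1)$. The part of $E_{\rm edge}$ where $\xi\ne1$ is $O(\ln\ell)$.

{\em The cores.} We use the vortex ball construction~\cite{Sandier,Jerrard} in the following form (Ref.~\cite{SS}, Chap.~4).
\begin{quote}
Given finitely many closed discs with radii summing to at most $s_0$, and given $s_1>2s_0$, there are disjoint closed discs $Q_i$ that cover them, have radii summing to at most $s_1$, and have this property. If $v$ is a continuously differentiable function of modulus one on the part of $Q_i$ outside the interiors of the original discs, with winding number $n_i$ around $\partial Q_i$, then $\int|\nabla v|^2\ge2\pi|n_i|\ln(s_1/2s_0)$ over that part.
\end{quote}
Put $\tau=\ell^{-2}$, and call a point of $\Omega_\tau$ bad if $w\ge\tau^2$. At the other points of $\Omega_\tau$, $||a|^2-\rho|\le\tau\rho$ and $|b|\ll|a|$. By Eq.~(\ref{lip}), each bad point is the center of a disc of radius $\kappa\tau^2/L$ on which $\int G\ge\kappa\tau^8$. Take a maximal disjoint family of these discs and triple their radii. Their interiors then cover the bad points, and their radii sum to at most $s_0=C\ell^{14}/L$. We apply the construction with $s_1=\tau^2$.

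Since $s_1\ll\tau$, there is a disc $\Omega'=\{k<K'\}\subset\Omega_\tau$, with $K-K'\le C\tau$, whose boundary meets no $Q_i$. We keep only the $Q_i$ inside $\Omega'$. Let $\rho_i$ and $h_i$ be the values of $\rho$ and $h$ at the center of $Q_i$, and let $n_i$ be the common winding number of $a$ and $\FV$ around it. At the points of $Q_i$ that are not bad, $\Theta\ge(1-o(1))\rho_i|\nabla\arg a|^2-C\ell H^2$. The total area of the $Q_i$ is at most $\pi\tau^4$, and so
\begin{equation}\label{cores}
\sum_i\int_{Q_i}\Theta\ge(1-o(1))\,2\pi\ell\sum_i\rho_i|n_i|-o(1).
\end{equation}

{\em The flow.} Let $I$ be the set of values taken by $h$ on the $Q_i$ and on $\overline\Omega\setminus\Omega'$. It is a finite union of intervals, of total length $|I|\le CH\tau^2$ by Eq.~(\ref{h}). Define
\[
Z=\{\vec k\in\Omega:\ h\notin I\},\qquad\tilde h=\int_0^h{\bf 1}_{\{u\notin I\}}\,du .
\]
Then $Z$ lies in $\Omega'$ and avoids the $Q_i$, and $\nabla\tilde h={\bf 1}_Z\nabla h$ almost everywhere. The function $\tilde h$ vanishes outside $\Omega'$, and differs from $h$ by at most $|I|$. On $Q_i$ it is a constant $\tilde h_i$, with $|\tilde h_i|\le|h_i|$. Outside the $Q_i$, the field $\vec\jmath=\nabla\arg a-\nabla\phi$ is locally a gradient in $\Omega'$, with circulation $2\pi n_i$ around $Q_i$. Two integrations by parts give
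\[
\int_Z\vec J\cdot\vec\jmath=2\pi\sum_in_i\tilde h_i,\qquad
\int_{\Omega\setminus Z}\frac{|\vec J|^2}\rho=\int_\Omega\nabla(h-\tilde h)\cdot\frac{\nabla h}\rho=-\int_\Omega(h-\tilde h)B=o(1).
\]
On $Z$ we have $\Theta\ge(1-\tau)\rho|\vec\jmath+\vec J/\rho|^2$. Expanding the square, and using $\tau E_{\rm flow}\le C$, we find
\begin{equation}\label{flow}
\int_Z\Theta\ge E_{\rm flow}+\frac12\int_Z\rho|\vec\jmath\,|^2-4\pi\sum_i|n_ih_i|-C .
\end{equation}

Suppose now that
\begin{equation}\label{star}
2|h_i|/\rho_i\le(1-\delta)\,\ell\quad\text{for every $i$ with }n_i\ne0 .
\end{equation}
By Eq.~(\ref{cores}), a fraction $1-\delta/2$ of $\sum_i\int_{Q_i}\Theta$ then pays for the sum in Eq.~(\ref{flow}), up to $o(1)$. Together with Eqs.~(\ref{sharp}) and~(\ref{edge}), this gives
\begin{equation}\label{lower}
E\ge E_{\rm edge}+E_{\rm flow}-C\ln\ell+\kappa\delta\left[\int_Z\rho|\vec\jmath\,|^2+\int_{\Omega\setminus Z}\Theta+\int_{\Omega_{1/\ell}}(G-\Theta)\right],
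\end{equation}
where all three integrands are nonnegative.

{\em Proof of part (ii).} Let $\vec k_*$ maximize $|h|/\rho$, and let $\rho_*=\rho(k_*)$. By Eq.~(\ref{h}) and $c\Lambda\asymp H$, both $k_*$ and $\rho_*$ are at least $\kappa$. We insert a pair of opposite vortices, taking $b=0$ and
\[
a=m\,e^{i\phi\pm i[\arg(\vec k-\vec k_*)-\arg(\vec k+\vec k_*)]}\,\min(1,L|\vec k-\vec k_*|)\,\min(1,L|\vec k+\vec k_*|),
\]
which has the required symmetry. The squared gradient of the added phase contributes $4\pi\rho_*\ell+O(1)$ to Eq.~(\ref{bzero}), and the two cores contribute $O(1)$. The cross term with $\vec J$ is $\pm4\pi[h(\vec k_*)-h(-\vec k_*)]+O(1)$, and $h$ is odd. With the favorable sign, we conclude that the optimum has
\[
E\le E_{\rm edge}+E_{\rm flow}-4\pi\rho_*(2c\Lambda-\ell)+C\le E_{\rm edge}+E_{\rm flow}-\kappa\delta\ell+C .
\]
For large $L$ this contradicts Eq.~(\ref{lower}), so Eq.~(\ref{star}) must fail. Some $Q_i$ therefore has
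\begin{equation}\label{where}
n_i\ne0\qquad\text{and}\qquad2|h_i|/\rho_i>(1-\delta)\,\ell\ge\ell/2 .
\end{equation}
Since $|h|/\rho\le CM\ell\rho$, this disc lies in $\Omega_{\delta_0}$ for a $\delta_0$ that depends only on the spectra.

{\em Proof of part (i).} Here Eq.~(\ref{star}) holds, because $|h|/\rho\le c\Lambda$. We now let constants depend on $\delta$. Comparison with Eq.~(\ref{free}) shows that the bracket in Eq.~(\ref{lower}) is $O(\ln\ell)$. On $Z$ we have $\Theta\le C\rho|\vec\jmath\,|^2+CH^2$. Hence $\int G\le C\ln\ell$ over any disc in $\Omega_{\delta/2}$ of radius at most $L^{-1/4}$. We shall improve this to $o(1)$ near any given $\vec k_0\in\Omega_\delta$.

If $k_0\le L^{-1/2}$, consider the circles about the origin with radii $2L^{-1/2}\le s\le L^{-1/4}$. Otherwise, consider those about $\vec k_0$ with $L^{-3/4}\le s\le L^{-1/2}$. In both cases $\int ds/s\ge\ell/5$, so one of the circles has $s\oint G\le C\ln\ell/\ell=o(1)$. On this circle $w=o(1)$, as in Sec.~\ref{density}, and consequently $s\oint|\nabla\arg a|^2=o(1)$. In particular $\arg a$ is single valued there.

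We replace the filter inside the circle as follows. The phase of $a$ is extended harmonically, which has Dirichlet integral at most $s\oint|\nabla\arg a|^2$. The boundary values of $|a|-\sqrt\rho$ and of $e^{-i\vec k\cdot\vec c}b$ are extended along radii, and brought linearly to zero within a distance $1/L$ of the circle. The new filter is bounded, and over the disc
\[
\int G_{\rm new}\le Cs\oint|\nabla\arg a|^2+Cs^2(1+H^2)+\frac CL\oint G=o(1).
\]
If the disc is centered at the origin, this replacement preserves the symmetry of $F$. If not, the disc is disjoint from its image under $\vec k\to-\vec k$, where we make the conjugate replacement. Optimality and the two sides of Eq.~(\ref{bounds}) now imply that the original filter also has $\int G=o(1)$ over the disc.

If $\FV(\vec k_0)$ were zero, we would have $|a|\le|b|$ at $\vec k_0$, and so $w(\vec k_0)\ge\delta/2$. Equation~(\ref{lip}) would then give $\int G\ge\kappa\delta^4$ within a distance $\kappa\delta/L$ of $\vec k_0$. This contradiction completes the proof of Theorem~\ref{T1}.

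\section{Discussions}\label{discussions}

Equations~(\ref{window}) and~(\ref{winding}) answer our question for cheap wiring. Over a wide range of shifts, the optimal map gives up all response to certain gratings inside its pass band, in exchange for shorter connections. Several features are worth noting:
\begin{itemize}
\item The dominance of vision does not protect it. For small $r$ and $\alpha$, Eq.~(\ref{theta}) gives $\theta\approx r/(1+c^2/L^2)$, which has the same wiring factor as the aural response in Ref.~\cite{KZ}. The field $B$ is of second order in $r$, and so is absent from linear response. Yet for any fixed spectra obeying our assumptions, the window opens once $L$ is large enough.

\item The vortices have opposite net signs in the upper and lower halves of the frequency plane. By Eq.~(\ref{where}), just inside either threshold there are vortices close to the maxima of $|h|/\rho$, which lie on the $k_y$ axis. A horizontal shift thus removes nearly horizontal stripes, although it hardly changes their appearance.

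\item The proofs use only that, on $\Omega$, $\FV$ is a combination of $a$ and $b$ with bounded continuous coefficients, that of $a$ being bounded below. Both theorems therefore hold for $\FA$ as long as $c/L$ stays bounded. They also hold for $\FV+re^{i\vec k\cdot\vec c}\FA$. For perfectly correlated senses ($r^2=\alpha$), the zeros of this combination are zeros of $q$, where the map transmits no information at all.

\item The thresholds can be evaluated in simple cases. Suppose that at $\gamma=0$ the function $\sigma$ is a Lorentzian, so that $\rho\propto1-k^2/K^2$, and that $p=p(0)-\Delta\,k^2/K^2$ in the pass band. Equation~(\ref{EL}) is solved by $f'-p=-(\Delta/7)(1-k^2/K^2)$. Then $c_-=21\sqrt3\,\ln L/(4K\Delta)$, and $|h|/\rho$ is largest at $(0,\pm K/\sqrt3)$.
\end{itemize}

The last example shows that the onset requires a shift many times the resolution length $1/K$ of the map, and we do not claim that experiments on owls have reached it. The mechanism needs a two dimensional map, and two inputs whose relative weight changes with frequency, since otherwise $\vec A$ is a gradient. A test would have to measure the phase of the response to gratings over both components of $\vec k$, and look for a winding around closed loops. Tuning curves in azimuth alone would not reveal it.

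Our theorems concern global optima at fixed $\lambda$, with bounded spectra and $L\to\infty$. They do not exclude zeros at the very edge of the pass band, and they bound the total number of zeros only from below. We expect Eq.~(\ref{N}) to be asymptotically an equality away from the edge, but have not proved this. It would also be interesting to follow the vortices under a learning rule such as that of Ref.~\cite{Atwal}. They can disappear only by annihilating one another or by leaving the pass band, and might therefore persist for some time after the prisms are removed.

\end{document}
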